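# When does Firth's penalty reduce the mean squared error in logistic regression? Sharp design-free bounds

Claude

*Autonomous unpublished manuscript*

With a single categorical predictor, Firth's estimator is known to have a smaller mean squared error (MSE) than the maximum likelihood estimator (MLE) when the true event probabilities lie between 0.092 and 0.908. We determine how much of this guarantee survives with arbitrary covariates. We assume a correctly specified model, sum the squared errors of the fitted probabilities over the subjects, and require the leverages to be small, given the number of coefficients and the penalty. For every fixed power of the Jeffreys prior, we find the largest interval of probabilities, symmetric around 1/2, on which the penalty beats the MLE whatever the design. For Firth's estimator, its endpoints are $1/2\pm1/\sqrt{14}$, or about 0.233 and 0.767. They become $1/2\pm1/\sqrt{12}$ for models with 2 to 10 coefficients. As the penalty tends to zero, the interval grows only to about $[0.216,0.784]$. Moreover, in every unsaturated design with an intercept, a sufficiently rare constant event probability and enough replications make every positive penalty worse than none. For the MSE of an individual probability, no design-free interval exists.

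**KEYWORDS**

Jeffreys invariant prior, leverage, penalized likelihood, rare events, second-order risk

## 1 | INTRODUCTION

In linear regression, a small ridge penalty improves on least squares for every design and every weighted squared error (Theobald, 1974). Blagus and Goeman (2020) obtained counterparts for the event probabilities of a logistic regression with a single categorical predictor. Their first estimator maximizes the log-likelihood plus $2\lambda$ times the log-determinant of the information, and $\lambda=1/4$ gives the estimator of Firth (1993; FPE). They showed that a small enough $\lambda$ always improves on the maximum likelihood estimator (MLE), both overall and in each category. They also showed that the FPE has a smaller mean squared error (MSE) than the MLE whenever all probabilities lie between 0.092 and 0.908. Their proofs use closed forms, and they note that the approach fails with continuous predictors.

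Less is known for general designs. Second-order expansions are classical for the MSE (Amemiya, 1980) and the bias (Cordeiro & McCullagh, 1991) of the estimated coefficients. Kosmidis and Firth (2021) proved that every positive power of the Jeffreys prior gives finite estimates and shrinks them toward equiprobability, in a sense defined by the information determinant. They listed the properties of these estimators for prediction as an open topic. Elgmati et al. (2015) proposed a weaker penalty for predicting rare events. However, in the simulations of Puhr et al. (2017) with rare events and no covariate effects, even this weaker penalty typically did worse than the MLE. We are not aware of any condition on the true probabilities that is known to guarantee an improvement for all designs.

In this paper, we ask for the best such condition. Our positive results hold for any fixed design whose leverages are below a constant depending on the penalty and the number of coefficients. With one categorical predictor, a penalty $\lambda$ is beneficial when $|2\pi_i-1|\le(1+2\lambda)^{-1/2}$ for all subjects. We show that, for general designs and $\lambda\ge0.103$, the sharp condition is
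$$|2\pi_i-1|\le(3+2\lambda)^{-1/2}.$$
For smaller penalties, a different kind of design becomes least favorable, and we find the sharp condition there as well. For the FPE, we also study how the condition depends on the number of coefficients.

Next, we show that the rule that some shrinkage always helps characterizes saturated models, among those with an intercept. The corresponding rule for individual probabilities already fails in simple logistic regression, arbitrarily close to 1/2.

We begin with an expansion of the MSE that is uniform over designs and then maximize it over designs. A numerical example follows the theoretical results. All proofs are in the Appendix.

## 2 | MODEL AND ASSUMPTIONS

Let $Y_i\sim\mathrm{Ber}(\pi_i)$, $i=1,\dots,n$, be independent, with
$$\log\frac{\pi_i}{1-\pi_i}=x_i^T\beta. \tag{1}$$

**Assumption 1.** Model (1) is correct, and the design $X=(x_1,\dots,x_n)^T$ is a fixed $n\times p$ matrix of rank $p$.

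The design is *saturated* if it has exactly $p$ distinct rows, which is the case of a single categorical predictor. Its *$r$-fold replicate* repeats each row $r$ times.

Let $l$ be the log-likelihood, $w_i=\pi_i(1-\pi_i)$, and $\mathcal I(\beta)=\sum_iw_ix_ix_i^T$. For $\lambda>0$, let $\hat\pi(\lambda)$ be the fitted probabilities at a global maximizer of
$$l(\beta)+2\lambda\log|\mathcal I(\beta)|. \tag{2}$$
A finite maximizer exists (Kosmidis & Firth, 2021, Section 2.2). If there are several, any may be chosen. The MLE $\hat\pi(0)$ is the limit of the fitted probabilities along a sequence maximizing $l$. It is also defined under separation and satisfies $X^T\hat\pi(0)=X^TY$ (Barndorff-Nielsen, 1978, Chapter 9). We study
$$\mathrm{MSE}(\lambda)=\sum_{i=1}^nE(\hat\pi_i(\lambda)-\pi_i)^2,\qquad \Delta(\lambda)=\mathrm{MSE}(\lambda)-\mathrm{MSE}(0).$$

The following quantities are evaluated at the true $\beta$:
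$$z_i=\sqrt{w_i}\,\mathcal I(\beta)^{-1/2}x_i,\quad H_{ij}=z_i^Tz_j,\quad h_i=H_{ii},\quad h_{\max}=\max_ih_i,\quad Q=\sum_ih_i^2 .$$
Thus, $H$ is the hat matrix, the $h_i$ are the leverages, and $\sum_iz_iz_i^T=I_p$. When the probabilities are bounded away from 0 and 1, the $h_i$ are within a constant factor of the least squares leverages. Requiring them to be small is then a condition on $X$ alone.

## 3 | THE MSE FOR A GENERAL DESIGN

Define
$$s_i=\frac{1-2\pi_i}{\sqrt{w_i}},\quad m=\sum_is_ih_iz_i,\quad G=\sum_iw_iz_iz_i^T,\quad v_i=z_i^Tm,\quad g_i=z_i^TGz_i,$$
so that $s_i^2=1/w_i-4$, and let
$$F_\lambda=\sum_i\Big\{(2\lambda-1)w_iv_i^2+(3w_ih_i-2g_i)s_iv_i+2(s_i^2-2)h_ig_i\Big\}-2\sum_{i,j}s_is_jH_{ij}^2\,z_i^TGz_j. \tag{3}$$

**Theorem 1.** *Let $\lambda>0$ and $0<c<1/2$. There is a constant $C=C(p,c,\lambda)$ such that, for every design with $p$ columns and every $\beta$ with $c\le\pi_i\le1-c$ for all $i$,*
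$$|\Delta(\lambda)-2\lambda F_\lambda|\le C\,h_{\max}^{1/2}\,Q .$$

*Remark 1.* The theorem concerns the exact MSE, including separated samples. Replicating a design $r$ times divides $F_\lambda$, $Q$, and $h_{\max}$ by $r$. Hence, if $F_\lambda\ne0$, it has the same sign as $\Delta(\lambda)$ in all large replicates.

**Corollary 1.** *Assume that the model has an intercept and that $\pi_i=\pi$ for all $i$. Write $w$ and $s$ for the common values of $w_i$ and $s_i$. Then,*
$$F_\lambda=w\{2\lambda s^2M_1+2(s^2-2)Q-2s^2M_3\}, \tag{4}$$
*where $M_1=\sum_{i,j}h_ih_jH_{ij}$ and $M_3=\sum_{i,j}H_{ij}^3$. If $u\in\mathbb R^{p-1}$ has the empirical distribution of the covariates, standardized to mean zero and identity covariance, then*
$$nQ=p^2+\mathrm{Var}|u|^2,\quad nM_1=p^2+\big|E|u|^2u\big|^2,\quad nM_3=3p-2+|Eu^{\otimes3}|^2. \tag{5}$$

*Remark 2.* In a saturated design, $M_1=M_3=Q$ and $F_\lambda=wQ(2\lambda s^2-4)$. This recovers the condition $|2\pi-1|\le(1+2\lambda)^{-1/2}$. In a balanced two-level factorial design with main effects only,
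$$nF_\lambda/w=p^2\{(2\lambda+2)s^2-4\}-2s^2(3p-2). \tag{6}$$
For rare events and large $p$, the leading excess MSE of the FPE in (6) is about five times that in a balanced saturated design with the same $n$ and $p$.

## 4 | WHEN DOES THE PENALTY IMPROVE ON THE MLE?

Let $\lambda_0\approx0.1028$ be the positive root of $8\lambda(1+\lambda)^2=1$. Define
$$\tau(\lambda)=\begin{cases}(3+2\lambda)^{-1/2},&\lambda\ge\lambda_0,\\ (1-\rho^{-2})^{1/2},&0<\lambda<\lambda_0,\end{cases}$$
where $\rho$ is the unique solution in $(1+2\lambda_0,\sqrt{3/2})$ of
$$\Lambda(\rho):=2(\rho-1)-\frac{(\rho-1)^2(\rho^2-1)}{3-2\rho^2}=2\lambda. \tag{7}$$
Our main result is the following.

**Theorem 2.** *Let $\lambda>0$.*

*(i) For each $p$, there are $h_0,c_0>0$, depending only on $p$ and $\lambda$, with the following property. For every design with $p$ columns and every $\beta$ such that $h_{\max}\le h_0$ and $\max_i|2\pi_i-1|\le\tau(\lambda)$,*
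$$\mathrm{MSE}(\lambda)\le\mathrm{MSE}(0)-c_0Q<\mathrm{MSE}(0).$$

*(ii) For every $\tau\in(\tau(\lambda),1)$, there are a design with an intercept and a $\beta$ with $\max_i|2\pi_i-1|\le\tau$ such that $\mathrm{MSE}(\lambda)>\mathrm{MSE}(0)$ in all sufficiently large replicates.*

*Remark 3.*

(a) For the FPE, $\tau(1/4)=\sqrt{2/7}$, which gives the interval from about 0.233 to 0.767.

(b) As $\lambda\to0$, $\rho$ tends to the root $1.2143\ldots$ of $\rho^3+3\rho^2-\rho-5=0$, and the interval tends to about $[0.216,0.784]$. In saturated models, it tends to $(0,1)$.

(c) For $\lambda\ge\lambda_0$, the counterexamples are large factorial designs with a constant probability. For $\lambda<\lambda_0$, they combine subjects at the end of the interval with many low-leverage subjects at 1/2.

The counterexamples in Theorem 2 have many coefficients, but a small model allows little more. Let $\tau_p$ be the supremum of those $\tau$ for which there is an $h_0>0$ such that $\Delta(1/4)<0$ whenever the design has $p$ columns, $h_{\max}\le h_0$, and $\max_i|2\pi_i-1|\le\tau$.

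**Theorem 3.** *For $2\le p\le10$, $\tau_p^2=1/3$. For $p\ge11$,*
$$\frac{2(p+2)}{7p+2}\le\tau_p^2\le\frac{2(p+1)}{7p-5}.$$
*The upper bounds already hold among designs with an intercept and a constant true probability.*

*Remark 4.* Allowing one general covariate in place of a binary one thus moves the lower endpoint from 0.092 to 0.211. For $p\ge11$, the two bounds on the endpoint differ by less than 0.002.

## 5 | OPTIMALITY OF THE MLE

Theorem 2 treats one penalty at a time. We now show that the MLE can beat all penalties simultaneously.

**Theorem 4.** *Let $X$ be an unsaturated design with an intercept, and let $\nu=1-M_3/Q$ be computed from its least squares hat matrix. Then, $\nu>0$. If $\pi_i=\pi$ for all $i$ and*
$$\pi(1-\pi)<\frac{\nu}{2+4\nu},$$
*then there is an $r_0$ such that, in the $r$-fold replicate with $r\ge r_0$,*
$$\mathrm{MSE}(\lambda)>\mathrm{MSE}(0)\quad\text{for all }\lambda>0.$$

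*Remark 5.*

(a) In a saturated design, some $\lambda>0$ always improves on the MLE (Blagus & Goeman, 2020, Theorem 7). Hence, a design with an intercept has this property for all replicates and all $\beta$ if and only if it is saturated.

(b) For two balanced binary predictors without interaction, $\nu=2/9$, and the theorem applies when $\pi\le0.083$. For a linear trend over three equally spaced, equally frequent doses, $\nu=1/9$, and it applies when $\pi\le0.047$.

## 6 | INDIVIDUAL PROBABILITIES AND THE GMSE

In saturated models, a small penalty reduces every generalized MSE (GMSE), and in particular the MSE of each probability (Blagus & Goeman, 2020, Theorems 3 and 7). For general designs, this fails on every interval around 1/2.

**Theorem 5.** *Let $\pi\in(0,1)$, $\pi\ne1/2$. There are a design with an intercept and one covariate taking three values, a subject $i$, and constants $\theta_0,r_0>0$ with the following property. If all true probabilities equal $\pi$, then, in the $r$-fold replicate with $r\ge r_0$,*
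$$E(\hat\pi_i(\lambda)-\pi)^2>E(\hat\pi_i(0)-\pi)^2\quad\text{for all }0<\lambda\le\theta_0r.$$

## 7 | A NUMERICAL EXAMPLE

Table 1 gives the probability below which the FPE is worse than the MLE in large samples. Its first three rows follow from (4) and (5) with a constant true probability, and its last row follows from Theorem 3. With 10 coefficients, ordinary designs are already close to the worst case.

**TABLE 1** Break-even probability of the FPE

| Design | $p=2$ | $p=3$ | $p=5$ | $p=10$ | $p=20$ |
|---|---|---|---|---|---|
| Saturated | 0.092 | 0.092 | 0.092 | 0.092 | 0.092 |
| Two-level factorial, main effects | 0.092 | 0.141 | 0.181 | 0.208 | 0.221 |
| Covariates with normal moments | 0.146 | 0.168 | 0.189 | 0.209 | 0.220 |
| Worst case | 0.211 | 0.211 | 0.211 | 0.211 | 0.221–0.222 |

Puhr et al. (2017, Table 2 of the arXiv version) simulated models with $p=11$, including scenarios without covariate effects. Table 2 compares their results with the leading term in Theorem 1. Their covariates mix continuous and categorical variables, so the comparison is only indicative. The saturated formula underestimates the loss considerably. At $\pi=0.10$, which lies inside the saturated interval, it has the wrong sign.

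**TABLE 2** Excess MSE of the FPE, $\Delta(1/4)/(pw)$

| $n$ | $\pi$ | From reported root MSEs | Saturated | Factorial | Normal |
|---|---|---|---|---|---|
| 500 | 0.05 | 0.29 | 0.05 | 0.33 | 0.38 |
| 500 | 0.10 | 0.09 | −0.005 | 0.11 | 0.13 |
| 3000 | 0.01 | 0.48 | 0.08 | 0.35 | 0.40 |
| 3000 | 0.02 | 0.18 | 0.04 | 0.16 | 0.19 |
| 3000 | 0.05 | 0.05 | 0.01 | 0.05 | 0.06 |

## 8 | CONCLUSIONS

For designs with small leverages, the Jeffreys penalty has a design-free MSE guarantee, and we have determined its exact range for every fixed penalty. The range is much narrower than in saturated models, and weakening the penalty hardly widens it. These findings concern the fitted probabilities and do not affect the use of the FPE for reducing the bias of coefficients.

Unlike the results for saturated models, our positive results do not cover all sample sizes. The constant $h_0$ is not explicit and depends on $p$, so they also do not cover the regime where $p$ is proportional to $n$ (Kosmidis & Zietkiewicz, 2023). We do not know whether the leverage condition can be dropped from Theorem 2(i). The exact value of $\tau_p$ for $p\ge11$ also remains open.

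## REFERENCES

Amemiya, T. (1980). The $n^{-2}$-order mean squared errors of the maximum likelihood and the minimum logit chi-square estimator. *The Annals of Statistics*, *8*, 488–505.

Barndorff-Nielsen, O. (1978). *Information and exponential families in statistical theory*. Wiley.

Blagus, R., & Goeman, J. J. (2020). Mean squared error of ridge estimators in logistic regression. *Statistica Neerlandica*, *74*, 159–191.

Clarkson, K. L., Wang, R., & Woodruff, D. P. (2019). Dimensionality reduction for Tukey regression. In *Proceedings of the 36th International Conference on Machine Learning*.

Cordeiro, G. M., & McCullagh, P. (1991). Bias correction in generalized linear models. *Journal of the Royal Statistical Society, Series B*, *53*, 629–643.

Elgmati, E., Fiaccone, R. L., Henderson, R., & Matthews, J. N. S. (2015). Penalised logistic regression and dynamic prediction for discrete-time recurrent event data. *Lifetime Data Analysis*, *21*, 542–560.

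Firth, D. (1993). Bias reduction of maximum likelihood estimates. *Biometrika*, *80*, 27–38.

Kosmidis, I., & Firth, D. (2021). Jeffreys-prior penalty, finiteness and shrinkage in binomial-response generalized linear models. *Biometrika*, *108*, 71–82.

Kosmidis, I., & Zietkiewicz, P. (2023). Jeffreys-prior penalty for high-dimensional logistic regression: A conjecture about aggregate bias. arXiv:2311.11290.

Puhr, R., Heinze, G., Nold, M., Lusa, L., & Geroldinger, A. (2017). Firth's logistic regression with rare events: Accurate effect estimates and predictions? *Statistics in Medicine*, *36*, 2302–2317. arXiv:2101.07620.

Stewart, G. W. (1989). On scaled projections and pseudoinverses. *Linear Algebra and Its Applications*, *112*, 189–193.

Theobald, C. M. (1974). Generalizations of mean square error applied to ridge regression. *Journal of the Royal Statistical Society, Series B*, *36*, 103–106.

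## APPENDIX A

## PROOFS OF THE THEORETICAL RESULTS

Throughout, $a=2\lambda$. Let $T=\sum_is_iz_i^{\otimes3}$. We write $T(y,y')$ for the vector and $T(y,y',y'')$ for the scalar obtained by contracting $T$ with vectors. The Euclidean norm of the entries of $T$ is $|T|$. Note that $m_j=\sum_kT_{jkk}$, so $|m|^2\le p|T|^2$, and that
$$|m|^2=\sum_iv_i^2=\sum_is_ih_iv_i. \tag{A1}$$
The double sum in (3) equals $\sum_{k,l}T_{\cdot kl}^TGT_{\cdot kl}$. It therefore lies between $|T|^2\min_iw_i$ and $|T|^2/4$.

Write a candidate coefficient vector as $\beta+\mathcal I(\beta)^{-1/2}\gamma$. Let $\pi_i(\gamma)$ and $w_i(\gamma)$ be the corresponding probabilities and variances. Let $\ell(\gamma)$ be the log-likelihood ratio against the truth, which is concave with $\ell(0)=0$.

The first lemma controls the loss on exceptional samples. Isolating a small fixed set of heavy rows is an idea also used by Clarkson et al. (2019).

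**Lemma 1.** *Assume that $c\le\pi_i\le1-c$ for all $i$, and let $K>0$. There are $C,c'>0$, depending only on $p$, $c$, and $K$, such that, for $t\ge1$,*
$$P\Big(\exists\gamma:\ \ell(\gamma)\ge-K,\ \sum_i(\pi_i(\gamma)-\pi_i)^2\ge t\Big)\le Ce^{-c't}.$$

*Proof.* Put $u_i=\pi_i(\gamma)-\pi_i$ and $d_i=z_i^T\gamma/\sqrt{w_i}$, the change in the linear predictor. By concavity of $\ell$, we may scale $\gamma$ toward zero until $\sum_iu_i^2=t$. There is a $c_1>0$ such that $|d_i|\ge1$ implies $u_i^2\ge c_1$. Let $k=\lfloor t/c_1\rfloor+1$.

Choose disjoint sets $S_1,\dots,S_k$ successively, each indexing a maximum-volume basis among the rows of $X$ not yet chosen. (The set is empty if no nonzero rows remain.) Their union $S$ is nonrandom, and $|S|\le pk$. By Cramer's rule, for every $j$, each row outside $S$ is a combination of the rows in $S_j$ with coefficients in $[-1,1]$. Fewer than $k$ indices have $|d_i|\ge1$, so some $S_j$ contains none of them. Hence, $|d_i|\le p$ for all $i\notin S$.

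Let $\ell_i$ be the contribution of subject $i$ to $\ell$. For $i\notin S$ and a small constant $c_2>0$, we have $\ell_i\le(Y_i-\pi_i)d_i-2c_2d_i^2$ and $|u_i|\le|d_i|$. Thus,
$$\sum_{i\notin S}\ell_i\le\frac{|\Pi(Y-\pi)|^2}{4c_2}-c_2\sum_{i\notin S}u_i^2,$$
where $\Pi$ projects onto the column space of $X$ with the rows in $S$ set to zero.

For $i\in S$, let $\zeta_i=(Y_i-\pi_i)/w_i$, so that $1\le|\zeta_i|\le1/c$. For small $c_2$, we have $\ell_i=\log(1+\zeta_iu_i)\le\zeta_iu_i-c_2u_i^2$. Since $u_i=\int_0^1(1\{\pi_i(\gamma)>y\}-1\{\pi_i>y\})\,dy$,
$$\sum_{i\in S}\zeta_iu_i\le2\max_{S'}\Big|\sum_{i\in S'}\zeta_i\Big|,$$
where $S'$ ranges over the subsets of $S$ cut out by half-spaces of $\mathbb R^p$. By Sauer's lemma, there are at most $(|S|+1)^{p+1}$ of these.

The event in the lemma therefore implies
$$\frac{|\Pi(Y-\pi)|^2}{4c_2}+2\max_{S'}\Big|\sum_{i\in S'}\zeta_i\Big|\ge c_2t-K.$$
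The rank of $\Pi$ is at most $p$, and $|S|=O(t)$. Hoeffding's inequality and a union bound complete the proof. □

*Proof of Theorem 1.* We prove a weighted version. For $b_i\in[0,1]$, let $L(\gamma)=\sum_ib_i(\pi_i(\gamma)-\pi_i)^2$, and let $\Delta_b$ be the corresponding difference in risk. We show that the bound holds for $\Delta_b$ with $F_\lambda$ replaced by
$$F^b_\lambda=\sum_ib_iw_i\big\{(a-1)v_i^2+3s_ih_iv_i+2z_i^TJz_i-2T(m,z_i,z_i)\big\}, \tag{A2}$$
where
$$J=\sum_i(s_i^2-2)h_iz_iz_i^T-\sum_{i,j}s_is_jH_{ij}^2z_iz_j^T.$$
For $b_i\equiv1$, (A2) equals (3). All implied constants below depend only on $p$, $c$, and $a$.

*Derivatives.* Put $\varepsilon=h_{\max}^{1/2}$ and $\delta=Q^{1/2}$, so that $\varepsilon^2\le\delta\le\sqrt p\,\varepsilon$. The sums $\sum_i|z_i|^k$ are $O(\delta)$, $O(\delta^2)$, and $O(\varepsilon\delta^2)$ for $k=3,4,5$, respectively. We have $\ell(\gamma)=\xi^T\gamma-\psi(\gamma)$, where
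$$\xi=\sum_i\frac{Y_i-\pi_i}{\sqrt{w_i}}z_i,\qquad \nabla^2\psi(\gamma)=\sum_i\frac{w_i(\gamma)}{w_i}z_iz_i^T,$$
$\psi(0)=0$, $\nabla\psi(0)=0$, and $\nabla^3\psi(0)=T$. Also, $E\xi=0$ and $E\xi\xi^T=I_p$.

The derivatives of the logistic function are bounded. Hence, everywhere, the third derivatives of $\psi$ and $L$ are $O(\delta)$, their fourth derivatives are $O(\delta^2)$, and $\nabla^5\psi=O(\varepsilon\delta^2)$. The cubic Taylor polynomial of $L$ is $\gamma^TG_b\gamma+T_b(\gamma,\gamma,\gamma)$, with
$$G_b=\sum_ib_iw_iz_iz_i^T,\qquad T_b=\sum_ib_iw_is_iz_i^{\otimes3}.$$

Up to an additive constant, the penalty is $aP(\gamma)$, where $P=\log|\nabla^2\psi|$. The function $P$ is bounded above by a constant, and $P(0)=0$, $\nabla P(0)=m$, and $\nabla^2P(0)=J=O(\delta^2)$. On the ball $|\gamma|\le\sqrt{c(1-c)}/\varepsilon$, no linear predictor moves by more than 1. On this ball, therefore, $\nabla^2\psi\succeq I_p/3$, $\nabla P=O(\delta)$, and $\nabla^3P=O(\varepsilon\delta^2)$.

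Any penalized maximizer $\tilde\gamma$ satisfies $\ell(\tilde\gamma)\ge-K$ for a constant $K$. So do all late terms of a sequence maximizing $\ell$. By Lemma 1, the losses of both estimators have bounded second moments. Since $F^b_\lambda=O(1)$ and $\varepsilon\delta^2\ge\varepsilon^5$, we may assume that $\varepsilon$ is small.

*Expansion.* Let $R=1+|\xi|$, and consider the event $|\xi|\le c_3/\varepsilon$ for a small constant $c_3$. For a suitable constant $C_0$, the sphere $|\gamma|=C_0R$ lies in the above ball, and on this sphere $\ell\le|\xi||\gamma|-|\gamma|^2/6<-K$. By concavity, the MLE $\hat\gamma$ is finite, and both $\hat\gamma$ and $\tilde\gamma$ lie inside the sphere.

The equation $\nabla\psi(\hat\gamma)=\xi$ gives
$$\hat\gamma=\xi-\tfrac12T(\xi,\xi)+O(\delta^2R^3).$$
Put $u=\tilde\gamma-\hat\gamma$. From $\nabla\psi(\tilde\gamma)-\nabla\psi(\hat\gamma)=a\nabla P(\tilde\gamma)$ and strong convexity, $u=O(\delta)$. Expanding both sides of this equation gives $u+T(\xi,u)=a(m+J\xi)+O(\varepsilon\delta^2R^2)$, whence
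$$u=am+a\{J\xi-T(\xi,m)\}+O(\varepsilon\delta^2R^2).$$
Furthermore,
$$\nabla L(\hat\gamma)=2G_b\xi-G_bT(\xi,\xi)+3T_b(\xi,\xi)+O(\delta^2R^3),$$
and $\nabla^2L=2G_b+O(\delta R)$ between $\hat\gamma$ and $\tilde\gamma$. Taylor's theorem yields
$$\begin{aligned}L(\tilde\gamma)-L(\hat\gamma)={}&2a\xi^TG_bm+2a\xi^TG_b\{J\xi-T(\xi,m)\}-aT(\xi,\xi,G_bm)\\&+3aT_b(\xi,\xi,m)+a^2m^TG_bm+O(\varepsilon\delta^2R^3).\end{aligned}$$
The displayed polynomial in $\xi$ has expectation $aF_\lambda^b$.

By Hoeffding's inequality, all moments of $R$ are bounded, and the excluded event has probability $O(e^{-c_4/\varepsilon^2})$ for some $c_4>0$. By the Cauchy–Schwarz inequality, that event contributes $O(\varepsilon^5)=O(\varepsilon\delta^2)$ to the expectations of both losses and of the polynomial. □

*Proof of Corollary 1.* Here, $G=wI_p$, $|m|^2=s^2M_1$, and $|T|^2=s^2M_3$. Substituting into (3) and using (A1) gives (4). For (5), take $z_i=(1,u_i^T)^T/\sqrt n$ and expand. □

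The next lemma will reduce the optimization over designs to an inequality for a single subject.

**Lemma 2.** *Let $a>0$, $0<D<1/2$, and $\mu\ge\max\{2a,\ 3/8,\ 2(\sqrt{1+D}-1)\}$. Assume that*
$$\mu^2D=4(\mu-a)(1-2D). \tag{A3}$$
*For $e,d\in[0,D]$, put $A=\mu-a+(1-a)e$ and $B=\mu+3e-2d$. Then, $A>0$ and*
$$B^2(D-e)\le4A(1-2D+3e)(1+d). \tag{A4}$$

*Proof.* Let $y=\sqrt{1+d}$. Then, $2d=2(y-1)(y+1)\le\mu(y+1)$, so $-B\le\mu y$. Hence, $B^2\le(\mu+3e)^2(1+d)$.

Since $\mu\ge2a$, we have $A\ge(\mu-a)(1-e)>0$. For the same reason, (A3) gives $1-2D\le\mu D/2\le\mu/4$, so that
$$1-2D+3e\ge(1-2D)(1+12e/\mu).$$
Also, $D-e\le D(1-2e)\le D(1-e)^2$. By (A3), it now suffices to show that
$$(1+3e/\mu)^2(1-e)\le1+12e/\mu .$$
As $e(1-e)\le1/4$, the left-hand side is at most $1+6e/\mu+9e/(4\mu^2)$. The claim follows from $\mu\ge3/8$. □

*Proof of Theorem 2.* We first check that $\rho$ is well defined. Write $\Lambda(\rho)=(\rho-1)(2-f(\rho))$, with $f(\rho)=(\rho-1)(\rho^2-1)/(3-2\rho^2)$. The definition of $\lambda_0$ gives $f(1+2\lambda_0)=1$. On $(1,\sqrt{3/2})$, the function $f/(\rho-1)$ is increasing, so $(\rho-1)f'>f$ and $\Lambda'<2-2f$. Thus, $\Lambda$ decreases strictly from $2\lambda_0$ to $-\infty$ on $[1+2\lambda_0,\sqrt{3/2})$.

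Suppose now that $\max_i|2\pi_i-1|\le\tau$. Put $w_0=(1-\tau^2)/4$ and $D=\tau^2/(1-\tau^2)$. Since $w_0I_p\preceq G\preceq I_p/4$, we can write
$$w_i=w_0(1+e_i),\qquad g_i=w_0(1+d_i)h_i,\qquad e_i,d_i\in[0,D].$$
In this notation,
$$s_i^2=\frac{4(D-e_i)}{1+e_i},\qquad 2-s_i^2=\frac{2(1-2D+3e_i)}{1+e_i}. \tag{A5}$$
By (A1), adding $(\mu-1)\sum_i(s_ih_iv_i-v_i^2)$ to $F_\lambda/w_0$ does not change it. Hence, for any $\mu$,
$$\frac{F_\lambda}{w_0}=\sum_i\phi_i-\frac2{w_0}\sum_{k,l}T_{\cdot kl}^TGT_{\cdot kl}, \tag{A6}$$
where
$$\phi_i=-A_iv_i^2+B_is_ih_iv_i-2(2-s_i^2)(1+d_i)h_i^2,$$
and $A_i$, $B_i$ are as in Lemma 2. When $A_i>0$, (A5) shows that (A4) is exactly the condition for $\phi_i$ to be a nonpositive quadratic form in $(v_i,h_i)$.

*Part (i).* Take $\tau=\tau(\lambda)$.

If $\lambda\ge\lambda_0$, then $D=1/(2+a)$, and we take $\mu=2a$. Equation (A3) holds. The inequality $\mu\ge2(\sqrt{1+D}-1)$ is equivalent to $a(2+a)^2\ge1$, which is $\lambda\ge\lambda_0$.

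If $\lambda<\lambda_0$, then $D=\rho^2-1$, and we take $\mu=2(\rho-1)>2a$. Now, (A3) is equivalent to (7).

In both cases, $\mu\ge4\lambda_0>3/8$ and $D<1/2$. By Lemma 2, each $\phi_i$ is nonpositive. Since $|T|^2\ge|m|^2/p$, we obtain
$$F_\lambda/w_0\le\sum_i\big(\phi_i-2v_i^2/p\big).$$
The coefficient of $h_i^2$ is strictly negative, so each form in this sum is negative definite. Its coefficients range over a compact set of such forms. Therefore, $F_\lambda\le-c'Q$ for some $c'=c'(p,\lambda)>0$. Theorem 1 completes the proof of (i).

*Part (ii), $\lambda\ge\lambda_0$.* By Remark 1, it suffices to find a design with $F_\lambda>0$. Take $\pi=(1-\tau)/2$ in (6). The inequality $\tau^2>1/(3+2\lambda)$ is equivalent to $(2\lambda+2)s^2>4$, so (6) is positive for large $p$.

*Part (ii), $\lambda<\lambda_0$.* Decreasing $\tau$ if necessary, assume that $D<1/2$. Redefine $\rho=\sqrt{1+D}$, which exceeds the solution of (7), and put
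$$\mu=2(\rho-1)>2a,\qquad \sigma=2\sqrt D,\qquad \theta=\frac{\mu}{2(\mu-a)}\in(0,1).$$
Since $\Lambda(\rho)<a$,
$$\Gamma:=\frac{\mu^2D}{\mu-a}-4(1-2D)>0.$$
Consider a subject with $\pi_i=(1-\tau)/2$, so that $e_i=0$ and $s_i=\sigma$. Direct substitution, using $\mu-2D=-\rho\mu$, gives
$$\phi_i=\begin{cases}\Gamma h_i^2&\text{if } d_i=0,\ v_i=\theta\sigma h_i,\\ \rho^2\Gamma h_i^2&\text{if } d_i=D,\ v_i=-\rho\theta\sigma h_i.\end{cases} \tag{A7}$$
We construct a design that approximately realizes these two cases.

Fix integers $q_1,q_2,N$ and a real $k>0$. The model contains an intercept, the indicator of Group 4, a scalar covariate $t$, and covariate vectors $U\in\mathbb R^{q_1}$ and $U'\in\mathbb R^{q_2}$. In the table below, $\mathbf e_j$ runs over the unit vectors, and both signs occur.

| Group | Copies of each row | $t$ | $U$ | $U'$ | $\pi_i$ |
|---|---|---|---|---|---|
| 1 | 1 | $\theta$ | $\pm\mathbf e_j$ | 0 | $(1-\tau)/2$ |
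| 2 | 1 | $-\rho\theta/(1+k)$ | 0 | $\pm\mathbf e_j$ | $(1-\tau)/2$ |
| 3 | $N$ | 0 | 0 | 0 | $(1-\tau)/2$ |
| 4 | $N$ | 0 | 0 | $\pm(4w_0k/N)^{1/2}\mathbf e_j$ | $1/2$ |

These probabilities satisfy (1). By symmetry, each column of $U$ and $U'$ is orthogonal to all other columns, under both the weights $w_i$ and $w_i^2$. The information for each column of $U$ is $2w_0$, and that for each column of $U'$ is $2w_0(1+k)$.

First, let $N\to\infty$. Groups 3 and 4 have leverages $O(1/N)$, so their contributions to $m$, $T$, and $Q$ vanish. Up to a rotation and two coordinates that tend to zero, the vectors of Groups 1 and 2 converge to
$$z_i=\Big(\frac{t_i}{|t|},\ \frac{U_i}{\sqrt2},\ \frac{U_i'}{\sqrt{2(1+k)}}\Big),\qquad |t|^2=\sum_it_i^2 .$$
On these coordinates, $G$ tends to a diagonal matrix. Its entries are $w_0$ for $t$ and $U$, and $w_0\{1+kD/(1+k)\}$ for $U'$. The vector $m$ tends to a multiple of the $t$-axis. Hence, $\sum v_i^2$ and $\sum\phi_i$ over Groups 3 and 4 tend to zero. In Groups 1 and 2, the limit of $v_i$ is
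$$v_i=\sigma t_i\sum_jh_jt_j/|t|^2.$$

Next, let $q_1,q_2\to\infty$ with
$$\frac{q_2}{q_1(1+k)^2}\to c_*:=\frac{1-\theta}{\rho(1+\rho\theta)}.$$
In Group 1, $h_i\to1/2$ and $d_i=0$. In Group 2, $h_i\to1/\{2(1+k)\}$ and $d_i\to kD/(1+k)$. By the choice of $c_*$,
$$\frac{\sum_jh_jt_j}{|t|^2}\to\frac{\theta-c_*\rho\theta}{2(\theta^2+c_*\rho^2\theta^2)}=\frac12 .$$
Thus, $v_i/h_i$ tends to $\theta\sigma$ in Group 1 and to $-\rho\theta\sigma$ in Group 2.

Up to permutation of the indices, the only nonzero entries of $T$ are $T_{ttt}$ and the $T_{tjj}$. There are $O(q_1)$ of them, each of size $O(q_1^{-1/2})$. So $|T|^2$ stays bounded, whereas $Q\to\infty$. The ratio of the contributions of Groups 2 and 1 to $Q$ tends to $c_*$. By (A6) and (A7),
$$\frac{F_\lambda}{w_0Q}\to\frac{\Gamma+c_*\{\rho^2\Gamma+O(1/k)\}}{1+c_*},$$
which is positive for large $k$. Choosing $k$, then $q_1$ and $q_2$, and then $N$ sufficiently large gives a design with $F_\lambda>0$. □

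*Proof of Theorem 3.* Here, $a=1/2$.

*Lower bounds.* Put
$$\kappa=\min\Big\{\frac12,\frac6{p+2}\Big\},\qquad \alpha=\frac12-\kappa,\qquad D=\frac1{2+\alpha}.$$
The claimed lower bound on $\tau_p^2$ is $\tau_*^2=D/(1+D)$. Use the notation of the previous proof with $\tau=\tau_*$, and assume that $\max_i|2\pi_i-1|\le\tau'<\tau_*$. Then, the $e_i$ are bounded below by a positive constant.

Let $V=\kappa I_p-2\kappa(G/w_0-I_p)$. Since $D\le1/2$, we have $0\preceq V\preceq\kappa I_p$. The symmetrization $S$ of $m\otimes V$ satisfies
$$|S|^2=\tfrac13\big(|m|^2\operatorname{tr}V^2+2|Vm|^2\big)\le\tfrac13(p+2)\kappa^2|m|^2\le2\kappa|m|^2,$$
$$\langle T,S\rangle=\sum_is_iv_i\,z_i^TVz_i=\kappa|m|^2-2\kappa\sum_id_is_ih_iv_i .$$
From $2\langle T,S\rangle\le2|T|^2+|S|^2/2$, it follows that
$$-2|T|^2\le-\kappa\sum_iv_i^2+4\kappa\sum_id_is_ih_iv_i .$$
Insert this into (A6) with $\mu=2\alpha$ to get
$$\frac{F_{1/4}}{w_0}\le\sum_i\Big\{-\Big(\alpha+\frac{e_i}2\Big)v_i^2+(2\alpha+3e_i-4\alpha d_i)s_ih_iv_i-2(2-s_i^2)(1+d_i)h_i^2\Big\}.$$
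The coefficient of $s_ih_iv_i$ lies in $[0,2\alpha+3e_i]$. Since $1-2D=\alpha D$, for $e>0$ we have
$$(2\alpha+3e)^2(D-e)\le4\alpha^2D+6\alpha e+\tfrac92e^2<4\Big(\alpha+\frac e2\Big)(1-2D+3e).$$
By (A5), each form is negative definite, and uniformly so by compactness. Theorem 1 gives $\tau_p\ge\tau'$, and hence $\tau_p\ge\tau_*$.

*Upper bounds.* We use Corollary 1 and Remark 1. All covariate distributions below have rational probabilities and so define finite designs. Note that $(2\pi-1)^2=s^2/(4+s^2)$.

Let the coordinates of $u$ be independent, equal to $\pm k$ with probability $1/(2k^2)$ each and to 0 otherwise, for an integer $k\ge2$. All third moments vanish, and $\mathrm{Var}|u|^2=(p-1)(k^2-1)$. If $s^2>2$, then (4) is positive for large $k$. Hence, $\tau_p^2\le1/3$ for every $p\ge2$.

For $p\ge11$, let $u_1=k$ with probability $1/(k^2+1)$ and $u_1=-1/k$ otherwise. Let the other $p-2$ coordinates be $\{(2+u_1^2)/3\}^{1/2}$ times independent random signs. Then, $u$ is standardized. With $y=k-1/k$, we have $Eu_1^3=y$, $\mathrm{Var}(u_1^2)=y^2$, and $Eu_1u_j^2=y/3$ for $j>1$. Consequently,
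$$\mathrm{Var}|u|^2=\big|E|u|^2u\big|^2=\frac{(p+1)^2y^2}9,\qquad |Eu^{\otimes3}|^2=\frac{(p+1)y^2}3 .$$
As $k\to\infty$,
$$\frac{nF_{1/4}}w=\frac{(p+1)^2y^2}9\Big\{\Big(\frac52-\frac6{p+1}\Big)s^2-4\Big\}+O(1).$$
This is eventually positive if $(2\pi-1)^2>2(p+1)/(7p-5)$. □

The last two theorems need uniformity in $\lambda$, which the following lemma provides.

**Lemma 3.** *Fix a design, $\beta$, and weights $b_i\in[0,1]$, and assume that (A2) is positive at $\lambda=0$. Then, there are $\theta_0,r_0>0$ such that $\Delta_b(\lambda)>0$ in the $r$-fold replicate whenever $r\ge r_0$ and $0<\lambda\le\theta_0r$.*

*Proof.* Let $\bar Y\in[0,1]^n$ be the responses averaged over the copies, and put $\theta=a/r$. The estimator maximizes $l(\cdot\,;\bar Y)+\theta\log|\mathcal I|$ for the original design. Denote its fitted probabilities by $\hat\pi(\bar Y,\theta)$. The score equation is
$$X^T\{\hat\pi(\bar Y,\theta)-\bar Y\}=\theta\sum_i\hat h_i(1-2\hat\pi_i)x_i, \tag{A8}$$
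where the fitted leverages $\hat h_i$ are nonnegative and sum to $p$.

By the mean value theorem, the difference $y$ of any two vectors of model probabilities lies in the column space of $\Omega X$ for some positive diagonal matrix $\Omega$. Therefore, $y=\Omega X(X^T\Omega X)^{-1}X^Ty$. For fixed $X$ of full column rank, $\Omega X(X^T\Omega X)^{-1}$ is bounded over all positive diagonal $\Omega$ (Stewart, 1989). Passing to the limit that defines the MLE and using (A8), we get
$$|\hat\pi(\bar Y,\theta)-\hat\pi(\bar Y,0)|\le C\theta\quad\text{for all }\bar Y.$$

Since $\log|\mathcal I|$ is bounded above and $l(\cdot\,;\pi)$ is strictly concave with its maximum at $\beta$, all global maximizers tend to $\beta$ as $(\bar Y,\theta)\to(\pi,0)$. By the implicit function theorem, the maximizer is unique and smooth near $(\pi,0)$. Define
$$\Psi(\bar Y,\theta)=\frac2\theta\sum_ib_i\{\hat\pi_i(\bar Y,0)-\pi_i\}\{\hat\pi_i(\bar Y,\theta)-\hat\pi_i(\bar Y,0)\}.$$
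This function is bounded, extends smoothly near $(\pi,0)$, and vanishes at $\bar Y=\pi$. A Taylor expansion in $\bar Y$ and Hoeffding's inequality give $rE\Psi=\chi(\theta)+O(r^{-1/2})$, uniformly for small $\theta$, where $\chi$ is continuous.

Expanding the squared errors gives
$$\Delta_b=r\theta E\Psi+r\,E\sum_ib_i\{\hat\pi_i(\bar Y,\theta)-\hat\pi_i(\bar Y,0)\}^2 .$$
The second term is nonnegative and at most $C^2a^2/r$. For fixed $a$, the weighted version of Theorem 1 gives $r\Delta_b/a\to F^b_\lambda$. Hence, $|\chi(0)-F_\lambda^b|\le C^2a$ for every $a>0$, and so $\chi(0)=F_0^b>0$. Thus, $E\Psi>0$ for all small $\theta$ and all large $r$. □

*Proof of Theorem 4.* With a constant probability, $H$ is the least squares hat matrix. From $\sum_jH_{ij}^2=h_i$,
$$Q-M_3=\frac12\sum_{i,j}H_{ij}^2|z_i-z_j|^2 .$$
If this vanishes, then any two distinct $z_i$ are orthogonal. They are nonzero because of the intercept, so there are at most $p$ of them, and the design is saturated. Hence, $\nu>0$.

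By (4), $F_0=2wQ(\nu s^2-2)$, which is positive under the stated condition on $\pi$. Lemma 3 covers $0<\lambda\le\theta_0r$.

For $\lambda>\theta_0r$, use the intercept component of (A8), where now $\theta>2\theta_0$. Note that $\pi\ne1/2$. Suppose that all $\bar Y_i$ and all $\hat\pi_i$ are within $\eta\le|1-2\pi|/4$ of $\pi$. Then, the left-hand side has absolute value at most $2n\eta$, and the right-hand side has absolute value at least $\theta_0p|1-2\pi|$. This is impossible for a small fixed $\eta$. Therefore, uniformly in $\lambda>\theta_0r$,
$$\mathrm{MSE}(\lambda)\ge r\eta^2\,P\big(\max_i|\bar Y_i-\pi|\le\eta\big)\to\infty .$$
By Lemma 1, $\mathrm{MSE}(0)$ stays bounded, which completes the proof. □

*Proof of Theorem 5.* Take $N$ subjects with covariate value $2$, $4N$ subjects with value $-1/2$, and one subject $i$ with value $k>2$. Let $b_i=1$, and set all other weights to zero.

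As $N\to\infty$ with $k$ fixed, the covariate has limiting mean 0, variance 1, and third moment $3/2$. Hence,
$$nh_i\to1+k^2,\qquad nv_i\to s(2+3k/2).$$
The matrices $nJ$ and $nT(m,\cdot,\cdot)$ have limits that do not depend on $k$, and $\sqrt n\,z_i\to(1,k)^T$ in the same coordinates. By (A2), $n^2F_0^b/w$ converges to a cubic polynomial in $k$. Its leading coefficient is $9s^2/2$, which is positive because $\pi\ne1/2$. Choose $k$ and then $N$ so large that $F_0^b>0$, and apply Lemma 3. □
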